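# On the Limits of Expert Matching in Mixture-of-Experts Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Trinh, Bui and Nguyen reduced the search for Linear Mode Connectivity (LMC) between two Mixture-of-Experts (MoE) layers to a search over permutations. Their matching algorithm is nearly optimal in experiments, but comes with no bound on the loss barrier. We determine the best bound that any efficient algorithm can guarantee, assuming $\mathrm{NP}\neq\mathrm{RP}$. Consider two layers with $n$ bounded experts that have zero squared loss and are joined by a zero-loss segment after some permutation. For dense gating with gate weights within a factor $K\ge4$ of each other, the smallest barrier attainable in polynomial time is $\Theta(\min\{1,Kn^{-2/3}\})$. The lower bound is an NP-hardness theorem, and the upper bound comes from a new matching algorithm. For Top-$k$ gating with $k\le n^{1-\delta}$, the trivial bound on the barrier cannot be lowered by any constant, even when $K=2$. We also show, unconditionally, that a method which reads only the weights must propose $n^{n/2-o(n)}$ candidate permutations to guarantee a vanishing barrier.

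## 1 Introduction

Two neural networks trained on the same task can often be joined by a straight path of low loss, once the units of one are suitably reordered. To use or test this phenomenon, one must find the reordering. When a matching algorithm leaves a barrier, either the models are disconnected or the algorithm has missed the right permutation. This paper determines how large a barrier the second cause can force in an MoE layer.

**Linear Mode Connectivity.** The loss barrier was introduced in [10], and Entezari et al. [7] conjectured that permutations usually remove it. Good permutations are known to exist for wide networks in mean-field and teacher–student models [9, 18]. These results rely on the distribution of the trained weights. They do not address how to find a good permutation for a given pair of models.

**Mixture-of-Experts.** Tran et al. [17] proved that, for nondegenerate parameters, the symmetries of dense gating and of Top-$k$ gating with $k>1$ are expert permutations and gate translations. They showed that translations leave the barrier unchanged. Their algorithm then computes two candidate expert orders from the weights. For $n=4$ they found these close to the best of all $24$ orders, and they list the absence of barrier bounds as a limitation. Huang et al. [13] study how merging disrupts routing.

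**Permutation Alignment Methods.** Existing methods include optimal transport [15], weight and activation matching [1], and gradient descent on relaxed permutations [11]. The closest hardness result we know is Lemma 1 of Ainsworth et al. [1], which shows that weight matching is NP-hard for networks with more than two layers. That result concerns a surrogate for the barrier, and its hardness comes from the coupling between layers. For the expert order of one layer, the surrogate is a linear assignment problem and is easy. We know of no earlier matching upper and lower bounds for the barrier itself.

**Rounding and Discrepancy.** Our algorithm merges matchings along short alternating paths. This idea is due to Arora, Frieze and Kaplan [2], and was developed by Chekuri, Vondrák and Zenklusen [6]. For constant $K$ and a single interpolation time, their trade-off between bias and variance already suggests the exponent $2/3$. What is new here is the sharp dependence on $K$, the control of the whole path, and the proof that this trade-off is unavoidable. Our dense lower bound also uses the idea of Charikar, Newman and Nikolov [5] of amplifying the hardness of set splitting into a discrepancy gap.

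**Contribution.** Our results are as follows.

1. In Section 3.1, we prove that it is NP-hard to distinguish barrier $0$ from barrier $\Omega(\min\{1,Kn^{-2/3}\})$ under dense gating. Under sparse gating the gap is $0$ versus $4-\varepsilon$, where $4$ is the largest possible barrier.
2. In Section 3.2, we prove an unconditional lower bound for data-independent methods, including the algorithm of [17].
3. In Section 4, we give a polynomial-time algorithm that matches the dense lower bound up to an absolute constant.

Section 2 fixes the setting. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mixture-of-Experts Architectures

A layer with $n$ experts has parameters $\phi=(W_i,b_i,\theta_i)_{i=1}^n$, scores $s_i(x)=W_ix+b_i$, and output
$$f(x;\phi)=\frac{\sum_{i\in T(x)}e^{s_i(x)}\,\mathcal E(x;\theta_i)}{\sum_{i\in T(x)}e^{s_i(x)}}.$$
Under **dense gating**, $T(x)=[n]$. Under **sparse gating**, $T(x)$ indexes the $k$ largest scores. A permutation $\tau\in\mathrm S_n$ acts by $\tau\phi=(W_{\tau(i)},b_{\tau(i)},\theta_{\tau(i)})_{i=1}^n$.

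### 2.2 The Expert Matching Problem

An **instance** consists of two layers $\phi,\phi'$ and a finite list of data points $(x,y)$. We write $\operatorname{avg}$ for the mean over this list. Let $f_\tau(x,t)$ be the output at parameters $(1-t)\phi+t\,\tau\phi'$. The loss along the path and the barrier are
$$\mathcal L_\tau(t)=\operatorname{avg}\|f_\tau(x,t)-y\|^2,\qquad B(\tau)=\sup_{t\in[0,1]}\big[\mathcal L_\tau(t)-(1-t)\mathcal L_\tau(0)-t\mathcal L_\tau(1)\big].$$

Let $E_{ij}(x,t)=\mathcal E(x;(1-t)\theta_i+t\theta'_j)$. If the experts have hidden units, those of $\theta'_j$ may first be aligned with $\theta_i$ by any fixed efficient rule, as in Step 2 of the algorithm of [17].

**Definition 2.1.** An instance is

1. **normalized** if, on the data, every $E_{ij}(x,\cdot)$ has norm at most $1$ and is $2$-Lipschitz on $[0,1]$;
2. of **gate ratio at most $K$** if, on the data, $|s_i(x)-s_j(x)|\le\ln K$ and $|s'_i(x)-s'_j(x)|\le\ln K$ for all $i,j$;
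3. **fitted** if both layers have zero loss.

Normalization only fixes the scale of the outputs. For affine experts, it says that all expert outputs on the data lie in the unit ball. In a normalized fitted instance, $\mathcal L_\tau(1/2)\le B(\tau)\le4$ for every $\tau$.

## 3 Lower Bounds for Expert Matching

All our lower bounds use the same two layers, and only the data vary. Write an input as $x=(s,s',p,p')\in(\mathbb R^n)^4$. In the **reference pair**, expert $i$ of $\phi$ has score $s_i$ and output $p_i$, and expert $j$ of $\phi'$ has score $s'_j$ and output $p'_j$. Scalar outputs are identified with multiples of a fixed unit vector.

### 3.1 Hardness of Finding a Winning Permutation

We begin with dense gating.

**Theorem 3.1 (Hardness with dense gating).** *There is an absolute constant $c>0$ with the following property. Let $K=K(n)\ge4$ be an integer computable in time polynomial in $n$. Given a normalized fitted dense instance of gate ratio at most $K$, it is NP-hard to distinguish between these cases:*

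1. *some $\tau$ has $B(\tau)=0$;*
2. *every $\tau$ has $\mathcal L_\tau(1/2)\ge c\min\{1,Kn^{-2/3}\}$.*

**Remark 3.2 (Origin of the exponent).** The proof groups the experts into cycles of length $\ell$. Each cycle has two intended matchings, and so encodes one bit. Departing from the intended matchings in a constant fraction of the cycles costs about $K/\ell^2$. Following them but choosing the bits badly costs about $K\ell/n$. The two costs agree at $\ell=n^{1/3}$.

For fixed $K$, this lower bound tends to zero as $n$ grows. With sparse gating it does not, even when many experts are active.

**Theorem 3.3 (Hardness with sparse gating).** *Fix $\varepsilon,\delta>0$. Let $k=k(n)$ be computable in time polynomial in $n$, with $1\le k\le n^{1-\delta}$. Given a normalized fitted Top-$k$ instance of gate ratio at most $2$, it is NP-hard to distinguish between these cases:*

1. *some $\tau$ has $B(\tau)=0$;*
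2. *every $\tau$ has $\mathcal L_\tau(1/2)\ge4-\varepsilon$.*

Theorems 3.1 and 3.3 are proved in Appendices A and B. The midpoint loss of a proposed permutation is easy to evaluate. Hence both theorems also apply to the search problem in which a zero-barrier permutation is promised to exist.

**Remark 3.4.** Tran et al. [17, Section 6.3] score a method by
$$\hat L=100\cdot\frac{B(\tau_{\rm method})-\min_\tau B(\tau)}{B(\mathrm{id})-\min_\tau B(\tau)},$$
and report averages below $6$. Apply Theorem 3.3 to the better of $\tau_{\rm method}$ and the identity. Unless $\mathrm P=\mathrm{NP}$, every deterministic polynomial-time method has Top-$2$ instances with $\hat L\ge100-\varepsilon$. In the worst case, efficient matching gains essentially nothing over no matching.

### 3.2 Data-Independent Matching

A method that reads only the weights returns the same candidates for every data set. This already forces a constant barrier.

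**Proposition 3.5 (Lower bound on the number of candidates).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge120$ and $r=\lceil n/2\rceil$, and let $\Lambda\subset\mathrm S_n$ have fewer than $r!/2^r$ elements. Then there is a data set on which the dense reference pair is normalized, fitted and of gate ratio at most $4$, and*
$$\min_{\tau\in\mathrm S_n}B(\tau)=0,\qquad\min_{\tau\in\Lambda}B(\tau)\ge c_0.$$

The algorithm of [17] has $|\Lambda|\le2$. On the same instances, the algorithm of Section 4 has expected barrier $O(n^{-2/3})$.

### 3.3 Scope of the Lower Bounds

**Other symmetries.** The reference pair has linearly independent gating vectors and distinct linear experts. It therefore satisfies the nondegeneracy assumptions of [17, Theorems 4.1 and 4.2]. Gate translations do not change any output along the path. For $k=1$, one may also multiply the router of $\phi'$ by $a>0$. This moves the midpoint routing to time $1/(1+a)$, where the proof of Theorem 3.3 applies unchanged.

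**ReLU experts.** An expert that outputs the coordinate $z$ can be replaced by $\frac1h\sum_{l=1}^h\mathrm{ReLU}(z+2)-2$. This changes no output on our data along any path, and hidden-unit permutations act trivially. The bounds thus hold for one-hidden-layer experts of any width, with both expert and neuron permutations allowed.

**Encoding.** In Appendix A the scores are integer multiples of $\ln2$ and are encoded by those integers. Rounding them to $n$ binary places gives rational instances and changes each loss by $O(2^{-n})$.

## 4 An Optimal Matching Algorithm for Dense Gating

### 4.1 The Guarantee

Our algorithm needs neither labels nor a fitted instance. Put $\bar f(x,t)=(1-t)f(x;\phi)+tf(x;\phi')$ and
$$\Delta(\tau)=\sup_{t\in[0,1]}\operatorname{avg}\|f_\tau(x,t)-\bar f(x,t)\|^2.$$
On fitted instances, $\Delta(\tau)=B(\tau)$. In general, for any loss that is convex and $\kappa$-Lipschitz in the output, the barrier is at most $\kappa\sqrt{\Delta(\tau)}$.

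**Theorem 4.1 (Barrier guarantee with dense gating).** *There is an absolute constant $C$ such that, on every normalized dense instance of gate ratio at most $K$, Algorithm 1 runs in polynomial time and returns a random permutation $\hat\tau$ with*
$$\mathbb E\,\Delta(\hat\tau)\le2\sqrt K\min_\tau\Delta(\tau)+CKn^{-2/3}.$$

The proof is in Appendix C. Together with Theorem 3.1 and Markov's inequality, it gives the threshold.

**Corollary 4.2 (Sharp threshold).** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $K(n)$ be as in Theorem 3.1. Consider normalized fitted dense instances of gate ratio at most $K$ that admit a zero-barrier permutation. The best expected barrier that a randomized polynomial-time algorithm can guarantee on them is $\Theta(\min\{1,Kn^{-2/3}\})$.*

In particular, the critical range of the gating scores is $\frac23\ln n$.

### 4.2 The Algorithm

Fix an input $x$. Put $u_i=e^{s_i-\min_l s_l}$ and $u'_j=e^{s'_j-\min_l s'_l}$, which lie in $[1,K]$. At time $t$, the pair $(i,j)$ has weight $w_{ij}(t)=u_i^{1-t}(u'_j)^t$. For a doubly stochastic matrix $P$, define
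$$D_P=\sum_{i,j}P_{ij}w_{ij},\qquad F_P=\sum_{i,j}P_{ij}w_{ij}E_{ij},\qquad f_P=F_P/D_P.$$
When $P$ is the permutation matrix $X_\tau$, this gives $f_P=f_\tau$. Let $D_0(t)=\sum_iu_i^{1-t}$ for $t\le1/2$, and $D_0(t)=\sum_j(u'_j)^t$ for $t>1/2$. The function
$$Q_t(P)=\operatorname{avg}\frac{\|F_P-\bar fD_P\|^2}{D_0D_P}$$
is convex in $P$, since each term is the squared norm of a linear map divided by a positive linear function.

> **Algorithm 1: Relaxation and Rounding for Mixture-of-Experts**
>
> If $K>n^{2/3}$, return the identity. Otherwise:
>
> 1. Find a doubly stochastic $P$ that minimizes $\max_{t\in\{0,1/n,\dots,1\}}Q_t(P)$ to within $1/n$.
> 2. Write $P$ as a convex combination of at most $n^2$ permutation matrices. With $R=\lceil4\log_2n\rceil$, round each coefficient up or down to a multiple of $2^{-R}$, keeping the sum equal to $1$. This gives a list of $2^R$ permutations.
> 3. For $r=R,\dots,1$, split the list into pairs and replace each pair $(\sigma,\sigma')$ by $\mathrm{Merge}(\sigma,\sigma',\gamma_r)$, where $\gamma_r=2^{-r/2}n^{-1/3}$. Return the remaining permutation.
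>
> $\mathrm{Merge}(\sigma,\sigma',\gamma_r)$:
>
> 1. Let $\rho=\sigma^{-1}\sigma'$. Mark each $i\in[n]$ independently with probability $\gamma_r$.
> 2. Cut the cycles of $\rho$ after every marked element, and close each resulting path into a cycle. Call the new permutation $\tilde\rho$, and call its cycles *blocks*. Put $\tilde\sigma=\sigma\tilde\rho$.
> 3. On each block, follow $\sigma$ or $\tilde\sigma$ according to an independent fair coin.

Merge returns a permutation, because $\sigma$ and $\tilde\sigma$ map each block onto the same set.

## 5 Conclusion

When a zero-loss path exists, efficient expert matching can guarantee a barrier of order $\min\{1,Kn^{-2/3}\}$ under dense gating, and no better. Under sparse gating it can guarantee nothing nontrivial. These are worst-case statements about one layer, and we do not claim that training produces our instances. They show that a proof of near-optimality for the method of [17] must use properties of the training process or the data. We do not know whether the factor $\sqrt K$ multiplying the optimum in Theorem 4.1 is necessary.

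## References

[1] S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. ICLR 2023.

[2] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[4] S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 1998.

[5] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. SODA 2011.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.

[7] R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR 2022.

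[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[9] D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS 2024.

[10] J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML 2020.

[11] F. A. Guerrero Peña et al. Re-basin via implicit Sinkhorn differentiation. CVPR 2023.

[12] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

[13] C. Huang, T. Shi, X. Quan, J. Wang, J. Zhang, Q. Wang. When model merging breaks routing: training-free calibration for MoE. arXiv:2606.03391, 2026.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

[15] S. P. Singh, M. Jaggi. Model fusion via optimal transport. NeurIPS 2020.

[16] D. Spielman, P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.

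[17] V.-H. Tran, V.-H. Trinh, K. V. Bui, T. M. Nguyen. On linear mode connectivity of Mixture-of-Experts architectures. NeurIPS 2025. arXiv:2509.11348.

[18] K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001, 2025.

# Appendix

## A Lower Bounds with Dense Gating

Throughout this appendix, every data point has $y=0$ and $p'=0$, so $\phi'$ has zero loss. We describe a data point by $p\in[-1,1]^n$ and by the numbers $\alpha_i=e^{s_i/2}$ and $\beta_j=e^{s'_j/2}$. These will lie in $[1,\lambda]$ for a power of two $\lambda\ge2$, so the gate ratio is at most $\lambda^2$.

The numerator of $f_\tau(x,t)$ is
$$(1-t)\sum_i\alpha_i^2p_i\,(\beta_{\tau(i)}/\alpha_i)^{2t}.\tag{1}$$
Thus $\phi$ fits the point exactly when $\sum_i\alpha_i^2p_i=0$. At the midpoint,
$$f_\tau(x,1/2)=\frac{F}{2D},\qquad F=\sum_i\alpha_i\beta_{\tau(i)}p_i,\qquad D=\sum_i\alpha_i\beta_{\tau(i)}.\tag{2}$$

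### A.1 Confining the Permutation to a Graph

Let $\Gamma$ be a simple $2$-regular bipartite graph between the experts of $\phi$ and those of $\phi'$. Let $I(\tau)$ be the number of $i$ with $(i,\tau(i))\notin\Gamma$.

**Lemma A.1.** *Let $n\ge120$. One can construct in polynomial time a data set, fitted by both layers, such that:*

1. *if $I(\tau)=0$, then $\mathcal L_\tau(t)=0$ for all $t$;*
2. *for every $\tau$, we have $\mathcal L_\tau(1/2)\ge c_0\min\{1,\lambda I(\tau)/n\}^2$, where $c_0>0$ is absolute.*

*Proof.* We construct the data, check the intended permutations, and then show that each pair outside $\Gamma$ contributes a positive mean to $F$.

**Step 1.** Take a family of colourings $\chi:[n]\to\{1,2,3\}$ under which any five colours are independent and uniform. A family of size at most $(3n)^5$ is given by the polynomials of degree at most $4$ over a field of size $3^l\in[n,3n)$, composed with a nonzero linear map to $\mathbb F_3$.

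Each colouring gives one data point. Set $\beta_j=1,2,\lambda$ when $\chi(j)=1,2,3$, respectively. For $a\in\{1,2\}$, let $S_a$ be the set of $i$ whose two $\Gamma$-neighbours both have colour $a$, and let $n_a=|S_a|$. Set
$$(\alpha_i,p_i)=\begin{cases}(\lambda/2,\ n_2/n)&i\in S_1,\\(\lambda,\ -n_1/(4n))&i\in S_2,\\(1,\ 0)&\text{otherwise.}\end{cases}$$
Then $\sum_i\alpha_i^2p_i=0$, so the point is fitted.

**Step 2.** If $I(\tau)=0$, then $\beta_{\tau(i)}/\alpha_i=2/\lambda$ for all $i\in S_1\cup S_2$. Hence (1) vanishes for all $t$.

**Step 3.** The contribution of a pair $(i,j)$ to $F$ is
$$\alpha_i\beta_jp_i=\frac{\lambda}{4n}\sum_{l=1}^n\beta_j\big(2\cdot\mathbf 1_{S_1}(i)\mathbf 1_{S_2}(l)-\mathbf 1_{S_2}(i)\mathbf 1_{S_1}(l)\big).$$
If $(i,j)\in\Gamma$, this equals $\frac{\lambda}{2n}\big(n_2\mathbf 1_{S_1}(i)-n_1\mathbf 1_{S_2}(i)\big)$. Its mean is zero, by four-wise independence and the symmetry between colours $1$ and $2$.

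Suppose $(i,j)\notin\Gamma$, and let $\bar\beta=(3+\lambda)/3$. At most six indices $l$ are adjacent to $j$ or to a neighbour of $i$. Each of their summands has mean at least $-\bar\beta/9$. Every other summand involves the colours of five distinct vertices and has mean $\bar\beta/81$. The mean contribution of the pair is therefore at least
$$\frac{\lambda\bar\beta}{4n}\Big(\frac{n-6}{81}-\frac69\Big)=\frac{\lambda\bar\beta(n-60)}{324n}\ge\frac{\lambda^2}{1944}.$$

**Step 4.** Write $I=I(\tau)$. Step 3 gives $\operatorname{avg}F\ge\lambda^2I/1944$. Pairs in $\Gamma$ have $\alpha_i\beta_j\le2\lambda$, so $D\le2\lambda n+\lambda^2I$ at every data point. By (2) and Jensen's inequality,
$$\mathcal L_\tau(1/2)\ge\Big(\frac1{3888}\cdot\frac{\lambda I}{2n+\lambda I}\Big)^2.$$
Since $z/(2+z)\ge\min\{1,z\}/3$ for $z\ge0$, we may take $c_0=11664^{-2}$. ∎

### A.2 Proof of Theorem 3.1

An instance of *2-2 Set Splitting* is a list of four-element sets of variables $\zeta_v\in\{\pm1\}$. A set $S$ is *satisfied* if $\sum_{v\in S}\zeta_v=0$.

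**Theorem A.2** ([12]; in this form, [16, Lemma 3.2]). *There is $\varepsilon_0\in(0,1)$ such that, for instances in which each variable lies in at most three sets, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least an $\varepsilon_0$ fraction of the sets.*

*Proof of Theorem 3.1.* We encode each variable by a cycle, add data points that test the sets, and then check the two cases.

**Step 1.** Take an instance with $N$ variables and $M$ sets. We may assume that $N\ge16$ and that every variable occurs, so $N/4\le M\le N$. Put
$$\ell=2\lceil\sqrt N\rceil,\qquad n=N\ell.$$
Let $\lambda$ be the largest power of two with $\lambda^2\le\min\{K(n),N\}$. Since $N\le n^{2/3}$,
$$\lambda^2/N\ge\tfrac14\min\{1,Kn^{-2/3}\}.\tag{3}$$

Index the experts of both layers by $(v,r)\in[N]\times\mathbb Z_\ell$. Let $\Gamma$ join expert $(v,r)$ of $\phi$ to experts $(v,r)$ and $(v,r+1)$ of $\phi'$.

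Call $v$ *intact* for $\tau$ if $\tau$ maps every $(v,r)$ along $\Gamma$. In that case, $\tau(v,r)=(v,r+1)$ forces $\tau(v,r+1)=(v,r+2)$ by injectivity. Hence there is $z_v\in\{0,1\}$ with $\tau(v,r)=(v,r+z_v)$ for all $r$. We put $\zeta_v=(-1)^{z_v}$.

Let $\mathcal X_1$ be the data set of Lemma A.1 for $\Gamma$.

**Step 2.** Let $m=\lceil N/\lambda^2\rceil\le2N/\lambda^2$. Divide the sets into at most $\lambda^2$ batches of size at most $m$. Fix a Hadamard matrix of order $2^{\lceil\log_2m\rceil}$, and assign distinct columns to the sets within each batch.

The data set $\mathcal X_2$ has one point for each batch and each row $\eta$ of this matrix. Call a variable *active* if it occurs in the batch. For active $v$, set
$$\alpha_{(v,r)}=\lambda,\qquad\beta_{(v,r)}=\begin{cases}\lambda&r\text{ even},\\\lambda/2&r\text{ odd},\end{cases}\qquad p_{(v,r)}=\frac{(-1)^r}3\sum_{S\ni v}\eta_S,$$
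where the sum runs over the sets of the batch. For inactive $v$, set $\alpha=\beta=1$ and $p=0$. Since $\ell$ is even, $\sum_i\alpha_i^2p_i=0$.

The final data set gives equal weight to $\mathcal X_1$ and $\mathcal X_2$, by repeating points. It has polynomial size, and the instance is normalized, fitted and of gate ratio at most $K$.

**Step 3.** Suppose an assignment satisfies every set, and let $\tau$ encode it with all variables intact. The loss on $\mathcal X_1$ vanishes along the path by Lemma A.1. At a point of $\mathcal X_2$, the numerator (1) equals
$$(1-t)\,\frac{\lambda^2\ell}{6}\,(1-4^{-t})\sum_S\eta_S\sum_{v\in S}\zeta_v=0.$$
Thus $B(\tau)=0$.

**Step 4.** Suppose every assignment violates at least $\varepsilon_0M$ sets, and fix any $\tau$.

If $I(\tau)>\varepsilon_0N/24$, then $\ell\le4\sqrt N$ gives $\lambda I(\tau)/n\ge\varepsilon_0\lambda/(96\sqrt N)$. The right side is at most $1$, so Lemma A.1 gives midpoint loss $\Omega(\lambda^2/N)$ on $\mathcal X_1$.

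Otherwise, at most $\varepsilon_0N/24$ variables are not intact. Assign them arbitrarily. Then at least $\varepsilon_0N/4-3\varepsilon_0N/24=\varepsilon_0N/8$ violated sets consist entirely of intact variables.

Within one batch, $\alpha$ and $\beta$ do not depend on $\eta$. Hence $F=\sum_S\eta_SA_S$, where the coefficients
$$A_S=\frac\lambda3\sum_{v\in S}\sum_{r\in\mathbb Z_\ell}(-1)^r\beta_{\tau(v,r)}$$
do not depend on $\eta$ either. By orthogonality of the columns, the mean of $F^2$ over the rows is $\sum_SA_S^2$. For a violated set of intact variables,
$$|A_S|=\frac{\lambda^2\ell}{12}\Big|\sum_{v\in S}\zeta_v\Big|\ge\frac{\lambda^2\ell}6.$$
Each layer has at most $4m\ell$ experts belonging to active variables, so $D\le n+8m\ell\lambda^2\le17n$. Averaging over the batches, the midpoint loss on $\mathcal X_2$ is at least
$$\frac1{\lambda^2}\cdot\frac{\varepsilon_0N}8\cdot\frac{(\lambda^2\ell/6)^2}{(34n)^2}=\Omega(\lambda^2/N).$$

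In both cases $\mathcal L_\tau(1/2)=\Omega(\lambda^2/N)$ with an absolute constant, and (3) completes the proof. ∎

### A.3 Proof of Proposition 3.5

Choose $\sigma\in\mathrm S_n$ uniformly, and let $\Gamma$ join $i$ to $\sigma(i)$ and $\sigma(i+1)$, with indices modulo $n$. A fixed $\tau$ has at least $r$ pairs in $\Gamma$ with probability at most
$$\binom nr2^r\frac{(n-r)!}{n!}=\frac{2^r}{r!}.$$
By a union bound, some $\sigma$ gives $I(\tau)\ge n/2$ for all $\tau\in\Lambda$. Also $I(\sigma)=0$. Now apply Lemma A.1 with $\lambda=2$. ∎

## B Lower Bound with Sparse Gating

A *Label Cover* instance is a simple biregular bipartite graph on $U\sqcup V$, with a map $\pi_{uv}:[q]\to[q]$ for each edge. A labelling $a:U\sqcup V\to[q]$ *satisfies* the edge $uv$ if $\pi_{uv}(a(u))=a(v)$.

**Theorem B.1** ([3, 4, 14]; for regularity see [8]). *For every $\eta>0$ there is $q$ such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most an $\eta$ fraction.*

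*Proof of Theorem 3.3.* Each data point compares the labels of $r$ neighbours of a vertex $v$, and only the first neighbour gives the correct output. That neighbour wins when the projected labels agree, and rarely wins otherwise.

Let $D$ be the degree of the vertices in $V$. Replacing each $u\in U$ by several identical twins increases $D$ and preserves the optimum. We can therefore choose constants $r\ge2$ and $\eta$, and arrange $D\ge r$, so that
$$\omega:=2/r+\sqrt\eta+2r^2/D\le\varepsilon/16.$$

**Step 1.** Let $n=(q|U|+1)^{\lceil1/\delta\rceil}$, so that $n\ge k(q|U|+1)$. In $\phi$, designate $k$ experts as *copies* of each $u\in U$. In $\phi'$, designate $k$ copies of each $(u,a)\in U\times[q]$, and $k$ further experts as *guards*.

Create one data point for each $v\in V$ and each ordered tuple $(u_1,\dots,u_r)$ of distinct neighbours of $v$. Its label is $y=1$. At this point, expert $j\in[n]$ of $\phi'$ has
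$$\mathrm{level}(j)=\begin{cases}n+q+1&j\text{ is a guard},\\n+\pi_{uv}(a)&j\text{ is a copy of }(u,a)\text{ with }u\text{ in the tuple},\\j&\text{otherwise.}\end{cases}$$
With $H=2(n+q+1)$, set:

- $(s_i,p_i)=(H+1,1)$ for copies of $u_1$, $(H,-1)$ for copies of $u_2,\dots,u_r$, and $(0,1)$ otherwise;
- $s'_j=2\,\mathrm{level}(j)$;
- $p'_j=1$ for guards and for copies of $(u_1,a)$ with $a\in[q]$, and $p'_j=-1$ otherwise.

Finally divide all scores by $2H+2$. This makes the gate ratio at most $e^{1/2}<2$ and changes no ranking, so we compare undivided scores below. The layer $\phi$ selects the copies of $u_1$, and $\phi'$ selects the guards. Both output $1$.

**Step 2.** Suppose $a$ satisfies all edges. Match the copies of each $u$ to the copies of $(u,a(u))$, and complete the permutation arbitrarily. At any data point, the matched score pairs $(s_i,s'_{\tau(i)})$ are of four kinds:

1. $(H+1,\,2n+2a(v))$, for the $k$ copies of $u_1$;
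2. $(H,\,2n+2a(v))$, for the copies of $u_2,\dots,u_r$;
3. $(0,H)$, for the $k$ guards;
4. $(0,z)$ with $z<H$.

Kind 2 is strictly beaten by kind 1 for $t<1$, and by kind 3 at $t=1$. Kind 4 is strictly beaten by kind 3 for $t>0$, and by kind 1 at $t=0$. So only kinds 1 and 3 are ever selected. They have $p_i=p'_{\tau(i)}=1$, and hence $B(\tau)=0$.

**Step 3.** Now suppose every labelling satisfies at most an $\eta$ fraction of the edges, and fix any $\tau$. At a given data point, call the $rk$ copies of $u_1,\dots,u_r$ *contenders*, and give each the level of its partner.

At the midpoint, pairs are ranked by $s_i+s'_{\tau(i)}$. This is at least $H+2$ for contenders and at most $H$ otherwise. Among contenders, a higher level gives a strictly higher score. Thus every selected expert is a contender of level at least $z^*$, the $k$-th largest contender level.

Call a copy of $u_l$ *stray* if its partner is a guard or a copy of some $(u_{l'},a)$ with $l'\ne l$. Let $Z$ count the strays. Let $C_l$ count the non-stray copies of $u_l$ of level at least $z^*$. All but at most $C_1+Z$ selected pairs have $p_i=p'_{\tau(i)}=-1$.

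For a uniformly random data point, $u_l$ is uniform on $U$. On average it therefore has at most $k/|U|\le k/D$ copies matched to guards. Given $v$ and $u_l$, any other fixed vertex lies in the tuple with probability at most $r/D$. Hence
$$\operatorname{avg}Z\le rk(1+r)/D\le2r^2k/D.\tag{4}$$

**Step 4.** Let $X$ count the ordered pairs of non-stray contenders that are copies of different vertices and have equal levels. Levels at most $n$ are distinct. So both members of such a pair are matched to labels of their own vertices.

Let $\mu_{uv}(b)$ be the fraction of copies of $u$ whose partner is a copy of some $(u,a)$ with $\pi_{uv}(a)=b$. Let $\bar\mu_v$ be the mean of $\mu_{uv}$ over the neighbours $u$ of $v$. Then
$$\operatorname{avg}X\le r(r-1)k^2\frac D{D-1}\,\mathbb E_v\|\bar\mu_v\|_2^2\le r^2k^2\,\mathbb E_v\max_b\bar\mu_v(b)\le r^2k^2\eta.\tag{5}$$
For the last inequality, label each $v$ by a maximizing $b$. For each $u$, choose a random copy, and use label $a$ if its partner is a copy of $(u,a)$, and an arbitrary label otherwise. In expectation, this labelling satisfies at least an $\mathbb E_v\max_b\bar\mu_v(b)$ fraction of the edges.

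**Step 5.** Let $R_l\le k$ count the non-stray copies of $u_l$ of level exactly $z^*$. Then $(\sum_lR_l)^2\le k\sum_lR_l+X$, so $\sum_lR_l\le k+\sqrt X$. Fewer than $k$ contenders have level above $z^*$, and hence
$$\sum_lC_l\le2k+\sqrt X.$$
The levels, the strays and $z^*$ do not depend on the order of the tuple. So all $C_l$ have the same mean, and (5) gives $\operatorname{avg}C_1\le2k/r+k\sqrt\eta$. With (4), we obtain $\operatorname{avg}(C_1+Z)\le\omega k$.

Each selected pair has gate weight at most $2/k$. Thus the selected pairs whose two outputs are not both $-1$ have total weight $W\le2(C_1+Z)/k$. The midpoint output is at most $-1+2W$, so the loss is at least $(2-2W)^2\ge4-8W$. Averaging gives $\mathcal L_\tau(1/2)\ge4-16\omega\ge4-\varepsilon$. ∎

## C Analysis of the Matching Algorithm

Since $\Delta\le4$ always, we may assume $K\le n^{2/3}$. Put $\gamma=n^{-1/3}$, so that $\gamma\sqrt K\le1$ and $1/n=\gamma^3$. All implied constants are absolute. In Appendices C.1 and C.3, the input $x$ is fixed.

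### C.1 Gate Weights along the Path

For $t\le1/2$ we have $1\le(u'_j)^t\le\sqrt K$, and the symmetric bound holds for $t\ge1/2$. Hence, for every doubly stochastic $P$,
$$n\le D_0(t)\le D_P(t)\le\sqrt K\,D_0(t).\tag{6}$$
Fix $P$. For a pair $e=(i,j)$, put $g_e(t)=w_e(t)/D_P(t)$ and $h_e=\max_tg_e(t)$.

**Lemma C.1.**

1. *There are $a_i,a'_j\in[0,K/n]$ with $\sum_ia_i=\sum_ja'_j=\sqrt K$ and $h_{ij}\le\max\{a_i,a'_j\}$ for all $i,j$.*
2. *We have $\sum_eP_eh_e^2\le10K/n$.*

*Proof.* Take $a_i=\sqrt{Ku_i}/\sum_l\sqrt{u_l}$, and define $a'_j$ likewise. For $t\le1/2$, we have $w_{ij}(t)\le u_i(K/u_i)^t\le\sqrt{Ku_i}$ and $D_P(t)\ge\sum_l\sqrt{u_l}$. So $g_{ij}(t)\le a_i$. The case $t\ge1/2$ is symmetric. This proves part 1.

Each $w_e$ is monotone. Let $D_+=\sum P_ew_e$, summed over the pairs with $w_e$ nondecreasing, and let $M=\max\{n,D_+\}$. Then $M$ is nondecreasing and $M\le D_P$. For such a pair, $w_e\le K$ gives
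$$g_e(t)^2\le\frac{w_e(0)^2+\int_0^t2w_e\dot w_e}{M(t)^2}\le\frac{Kw_e(0)}{M(0)^2}+2K\int_0^1\frac{\dot w_e}{M^2}.$$
Summing against $P_e$, these pairs contribute at most
$$\frac Kn+2K\int_0^\infty\frac{dz}{\max\{n,z\}^2}=\frac{5K}n.$$
Reversing time gives the same bound for the other pairs. ∎

### C.2 A Maximal Inequality

The following is a standard chaining estimate. We include its proof for completeness.

**Lemma C.2.** *Let $\Psi_b$ be finitely many continuous maps from $[0,1]$ to a Euclidean space, with $\|\Psi_b(0)\|+\mathrm{TV}(\Psi_b)\le V_b$, where $\mathrm{TV}$ denotes total variation. For independent uniform signs $\epsilon_b$,*
$$\mathbb E\sup_t\Big\|\sum_b\epsilon_b\Psi_b(t)\Big\|^2=O\Big(\sum_bV_b^2\Big).$$

*Proof.* Scale so that $\sum_bV_b^2=1$. Write $\Psi=\sum_b\epsilon_b\Psi_b$ and $c(t)=\sum_bV_b\,\mathrm{TV}(\Psi_b|_{[0,t]})\le1$. Then $c$ is continuous and nondecreasing, $\Psi(t)$ is a continuous function of $c(t)$, and
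$$\sum_b\|\Psi_b(t)-\Psi_b(s)\|^2\le|c(t)-c(s)|.$$
Expanding the fourth moment gives $\mathbb E\|\Psi(t)-\Psi(s)\|^4\le3|c(t)-c(s)|^2$.

Divide $[0,c(1)]$ into $2^l$ equal parts, and let $M_l$ be the largest norm of an increment of $\Psi$ over one part. Then $\mathbb EM_l^4\le3\cdot2^{-l}$. Also $\sup_t\|\Psi(t)\|\le\|\Psi(0)\|+\sum_{l\ge0}M_l$, and the $L^2$ norms of these terms have a bounded sum. ∎

### C.3 The Rounding Error

**Proposition C.3.** *Let $P$ be the average of $2^R$ permutation matrices, and let $\hat\tau$ be obtained from them by Step 3 of Algorithm 1. Then, for every data input $x$,*
$$\mathbb E\sup_t\|f_{\hat\tau}(x,t)-f_P(x,t)\|^2=O(Kn^{-2/3}).$$

*Proof.* We bound the error by a seminorm, split each round into a cutting term and a coin term, and estimate the two separately. The quantities $g_e$ and $h_e$ always refer to the initial matrix $P$.

**Step 1.** Put $G_e(t)=g_e(t)\,(E_e(t),1)$. For a matrix $Z$, define the seminorm $\|Z\|_*=\sup_t\|\sum_eZ_eG_e(t)\|$. With $X=X_{\hat\tau}$, we have the identity
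$$f_X-f_P=\frac{(F_X-F_P)-f_X\,(D_X-D_P)}{D_P}.\tag{7}$$
Since $\|f_X\|\le1$, it gives $\sup_t\|f_X-f_P\|\le\sqrt2\,\|X-P\|_*$.

The function $\ln w_e$ is affine and $\ln D_P$ is convex. So $g_e$ is unimodal, and $g_e(0)+\mathrm{TV}(g_e)\le2h_e$. By normalization,
$$\sup_t\|G_e(t)\|\le\sqrt2\,h_e,\qquad\|G_e(0)\|+\mathrm{TV}(G_e)\le(2\sqrt2+2)h_e\le5h_e.\tag{8}$$

**Step 2.** Let $P_r$ be the average of the list when it has $2^r$ members, so that $P_R=P$ and $P_0=X$. Then $P_{r-1}-P_r=Y_r+Z_r$, where
$$Y_r=2^{-r}\sum_{(\sigma,\sigma')}(X_{\tilde\sigma}-X_{\sigma'}),\qquad Z_r=2^{-r}\sum_{(\sigma,\sigma')}\sum_J\epsilon_J\,(X_\sigma-X_{\tilde\sigma})|_J.$$
The outer sums run over the $2^{r-1}$ merges of round $r$. The index $J$ runs over blocks, $|_J$ keeps the rows in $J$, and the signs $\epsilon_J$ are the coins.

**Step 3.** Condition on the earlier rounds and consider one merge, with marked set $S$. The permutations $\tilde\sigma$ and $\sigma'$ agree outside $S$, so $\tilde\sigma(S)=\sigma'(S)$. By (8) and Lemma C.1,
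$$\|X_{\tilde\sigma}-X_{\sigma'}\|_*\le2\sqrt2\sum_{i\in S}(a_i+a'_{\sigma'(i)}).$$
The marks are independent, so the last sum has second moment at most
$$4\gamma_r^2K+4\gamma_rK^{3/2}/n\le8\cdot2^{-r/2}K\gamma^2.$$
By Minkowski's inequality,
$$\mathbb E\|Y_r\|_*^2=O(2^{-r/2}K\gamma^2).\tag{9}$$

**Step 4.** Again using $\tilde\sigma(S)=\sigma'(S)$ and Lemma C.1,
$$\mathbb E\sum_{i\in S}h_{i\tilde\sigma(i)}^2\le\gamma_r\Big(\sum_ia_i^2+\sum_j(a'_j)^2\Big)\le\frac{2\gamma_rK^{3/2}}n\le2\cdot2^{-r/2}\frac Kn.\tag{10}$$
Write $\mathcal H(Z)=\sum_eZ_eh_e^2$. Since $Z_r$ has mean zero, (10) gives $\mathbb E\mathcal H(P_{r-1})\le\mathbb E\mathcal H(P_r)+2^{-r/2}K/n$. With part 2 of Lemma C.1, we obtain
$$\mathbb E\mathcal H(P_r)\le13K/n\quad\text{for all }r.\tag{11}$$

**Step 5.** Condition also on the marks, and apply Lemma C.2 to the maps $\Psi_J=\sum_{i\in J}(G_{i\sigma(i)}-G_{i\tilde\sigma(i)})$. By (8), we may take $V_J=5\sum_{i\in J}(h_{i\sigma(i)}+h_{i\tilde\sigma(i)})$. A block contains at most one mark, so the Cauchy–Schwarz inequality gives
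$$\frac{V_J^2}{25}\le4|J|\sum_{i\in J}\big(h_{i\sigma(i)}^2+h_{i\sigma'(i)}^2\big)+2\sum_{i\in J\cap S}h_{i\tilde\sigma(i)}^2.$$
Over the choice of marks, the block containing a fixed $i$ has expected size at most $1+2\sum_{l\ge1}(1-\gamma_r)^l\le2/\gamma_r$. With (10), one merge therefore satisfies
$$\mathbb E\sum_J\frac{V_J^2}{25}\le\frac8{\gamma_r}\big(\mathcal H(X_\sigma)+\mathcal H(X_{\sigma'})\big)+\frac{4K}n,$$
conditionally on the earlier rounds. Summing over the merges and using (11),
$$\mathbb E\|Z_r\|_*^2=O\Big(4^{-r}\cdot\frac{2^rK}{\gamma_rn}\Big)=O(2^{-r/2}K\gamma^2).\tag{12}$$

Finally, (9), (12) and Minkowski's inequality give
$$\big(\mathbb E\|X-P\|_*^2\big)^{1/2}\le\sum_{r\ge1}O(2^{-r/4}\gamma\sqrt K)=O(\gamma\sqrt K).$$
Step 1 now completes the proof. ∎

### C.4 Proof of Theorem 4.1

Extend $\Delta$ to doubly stochastic matrices by using $f_P$ in place of $f_\tau$. Write $\Delta_t(P)=\operatorname{avg}\|f_P-\bar f\|^2$ for its value at time $t$. Since $Q_t(P)=\operatorname{avg}\big[(D_P/D_0)\|f_P-\bar f\|^2\big]$, inequality (6) gives
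$$\Delta_t(P)\le Q_t(P)\le\sqrt K\,\Delta_t(P).$$

We have $|\dot g_e|\le2g_e\ln K$ and $\sum_eP_eg_e=1$. So $f_P$ is $(2+2\ln K)$-Lipschitz in $t$, and $\Delta_t(P)$ is $16K$-Lipschitz in $t$. Comparing with the best permutation matrix, the matrix found in Step 1 of the algorithm satisfies
$$\Delta(P)\le\sqrt K\min_\tau\Delta(\tau)+17K/n.$$

Step 2 changes $F_P$ and $D_P$ by at most $n^2\cdot n^{-4}\cdot nK=K/n$. Identity (7) holds for any two doubly stochastic matrices, so this changes $f_P$, and hence $\Delta(P)$, by $O(K/n^2)$. For the resulting $P$, Proposition C.3 gives
$$\mathbb E\Delta(\hat\tau)\le2\Delta(P)+2\operatorname{avg}\mathbb E\sup_t\|f_{\hat\tau}-f_P\|^2\le2\sqrt K\min_\tau\Delta(\tau)+O(Kn^{-2/3}).$$

It remains to check the running time. Step 1 minimizes a convex function over the doubly stochastic matrices to accuracy $1/n$. Its subgradients are bounded by a polynomial in $n$, so projected subgradient descent takes polynomial time. Step 2 is the Birkhoff–von Neumann decomposition. Step 3 performs fewer than $2n^4$ merges, each with $O(n)$ operations. ∎
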